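# A SUCCESSIVE PENALTY TECHNIQUE WITH NEARLY OPTIMAL GRADIENT COMPLEXITY FOR SMOOTH CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract :** We consider a feasible convex program with $m$ constraints over a known compact convex set of diameter $D$. All functions have $L$-Lipschitz gradients, of norm at most $G$ on that set. One call returns the function values and the gradient of one linear combination of the functions. We prove that
$$\sqrt{LD^2/\varepsilon}+\min\{m,(GD/\varepsilon)^{2/3}\}$$
calls, times a polylogarithmic factor, suffice to bring the objective excess and every constraint violation down to $\varepsilon$. No constraint qualification is needed. If $G^2>2L\varepsilon$, the bound is optimal up to logarithmic factors for deterministic methods in high dimension. Only calls are counted, not the arithmetic between them.

## 1. Introduction

Consider the convex programming problem :

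(A) minimize $f(x)$ subject to $g_i(x)\le0$, $i=1,\dots,m$, and $x\in Q\subset E^n$,

with minimum value $v^*$. Sequential techniques [5] aim to solve it for about the price of a problem without the constraints $g_i$. Morrison [12] and Kowalik, Osborne and Ryan [9] used least-squares problems with a parameter $X$ that estimates $v^*$. Okamoto and Ong [16] added an increasing weight $t$, so that their SULSET minimizes

$$S(x,X,t)=[f(x)-X]^2+t\sum_{i=1}^m[\max(0,g_i(x))]^2 . \tag{1}$$

They studied the convergence of the successive minima. For the minimizations themselves they preferred Marquardt's method [11] to methods of conjugate gradient type.

These two choices use different information. Marquardt's method requires all $m+1$ gradients at each step. A gradient method requires only one combination

$$\lambda_0\nabla f(x)+\sum_{i=1}^m\lambda_i\nabla g_i(x), \tag{2}$$

but it slows down as the weight grows. By reverse differentiation, the vector (2) costs a constant multiple of one evaluation of all the functions [1]. We therefore count the function values together with one vector (2) as one *call*, and ask how many calls the whole problem (A) requires.

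With the notation of the abstract, and ignoring logarithms, the best dimension-free bounds known to us are

$$m\sqrt{LD^2/\varepsilon}\qquad\text{and}\qquad \sqrt{LD^2/\varepsilon}+GD/\varepsilon . \tag{3}$$

The first comes from accelerated methods that use the full Jacobian at each step; see Nesterov [15, Section 2.3], Zhang and Lan [20], and Deng, Lan and Lin [4]. Xu [19] obtains the same dependence on $m$ and $\varepsilon$ by cutting planes in the space of multipliers. The second comes from smoothing [14].

More is known for affine functions. Karmarkar, O'Carroll and Sidford [6], [7] solve matrix games between a ball and a simplex with about $\varepsilon^{-2/3}$ matrix-vector products. This matches a lower bound of Kornowski and Shamir [8].

We prove that for nonlinear convex programs both bounds (3) can be replaced, up to a polylogarithmic factor, by

$$\Lambda=\sqrt{LD^2/\varepsilon}+\min\{m,(GD/\varepsilon)^{2/3}\}. \tag{4}$$

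The first term is the cost of one unconstrained smooth minimization. The second is the cost of a system of $m$ linear inequalities. Thus the two costs only add. For example, let $L=G=D=1$ and $m=\varepsilon^{-1/2}$. Both bounds (3) have order $\varepsilon^{-1}$, whereas (4) has order $\varepsilon^{-1/2}$. For $\mu$-strongly convex functions we obtain $m+\sqrt{L/\mu}$ in place of $m\sqrt{L/\mu}$. The $\varepsilon^{-1}$ lower bound of Ouyang and Xu [17] concerns another normalization, with a spectral bound on the Jacobian and a Euclidean measure of violation.

Our technique takes steps of Marquardt's type with a stored Jacobian. The main point is that the rows of this matrix seldom become obsolete. If the gradient of a smooth convex constraint differs much at two iterates, then the constraint has extra slack at their midpoint. A penalty function with a logarithmic tail rewards this slack. When midpoints are admitted as iterates, every renewal of a row is paid for by a decrease of the penalty function.

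Several tools are borrowed.

- The acceleration is Nesterov's [15], and the correction step is Tseng's [18].
- Penalties joined to a logarithmic tail appear in [2].
- Reviewing coordinates over dyadic time intervals is familiar from interior point methods [10].
- The least-change update descends from Broyden [3].
- Charging failed steps to a weighted Frobenius error, with a dyadic analysis of the weights, is due to [6], [7] in the affine case.
- The lower bound uses the construction of Nemirovsky [13]. Its two exponents are known [8], [15].

Section 2 reduces (A) to a sequence of penalty problems, and section 3 describes the algorithm for them. Section 4 proves the upper bound and section 5 the lower bound. Section 6 treats strong convexity and the least-squares measure of violation.

## 2. The Penalty Function and the Parameter Sequences

**ASSUMPTION 2.1** (a) $Q$ is a known compact convex set of diameter at most $D$. (b) $f,g_1,\dots,g_m$, $m\ge1$, are convex with $L$-Lipschitz gradients on $E^n$. (c) These gradients have norm at most $G$ on $Q$. (d) The problem (A) is feasible. The positive numbers $D,L,G$ are known, and norms are Euclidean.

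**DEFINITION 2.1** In a *call*, the algorithm names a point $x$ and receives $f(x),g_1(x),\dots,g_m(x)$. It then names weights $\lambda_i\ge0$ and receives the vector (1.2). An *$\varepsilon$-solution* is a point $x\in Q$ with $f(x)\le v^*+\varepsilon$ and $g_i(x)\le\varepsilon$ for all $i$.

Computations on data already received are exact and are not counted. All constants in $O(\cdot)$ are absolute. If $\varepsilon\ge GD$, every point of $Q$ is an $\varepsilon$-solution. We therefore suppose $\varepsilon<GD$ and put

$$\ell=10\log(2+m+GD/\varepsilon+LD^2/\varepsilon). \tag{1}$$

Then $\ell\ge10$, and

$$\ell\ge\log(3+8\ell GD/\varepsilon),\qquad \ell\ge2+\log((m+1)(1+\ell)). \tag{2}$$

In place of the square in (1.1) we use the increasing convex $C^2$ function

$$\psi(u)=\begin{cases}e^u&(u\ge0),\\ 1-\log(1-u)&(u\le0).\end{cases} \tag{3}$$

Write $p=\psi'$ and $s(u)=\max(1,1-u)$. Direct calculation gives

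$$s=\max(1,1/p),\qquad \psi''=p/s=\min(p,p^2),\qquad \omega:=\max(1,p)=ps=\psi''s^2. \tag{4}$$

**LEMMA 2.1** Let $p,s,\psi''$ without an argument denote the values at $u$.

(i) If $|a|\le s/2$, then $p/2\le p(u+a)\le2p$, $\ \psi''/4\le\psi''(u+a)\le4\psi''$, and $|\log p(u+a)-\log p|\le2|a|/s$.

(ii) For any $u'$, let $q=p(u')$ and $V=\psi(u)-\psi(u')+q(u'-u)$. Then $V\ge0$ and
$$|q-p|\le\sqrt{8\psi''V}+8V/s .$$

Proof. (i) We have $(\log p)'=1/s$, and the function $s$ is 1-Lipschitz. Hence $\log p$ changes by at most $-\log(1-|a|/s)$, which is at most $\min(\log2,\,2|a|/s)$. The bound on $\psi''$ follows from (4).

(ii) The substitution $w=p(\cdot)$ gives
$$V=\int_p^q\frac{q-w}{\min(w,w^2)}\,dw .$$
For $w\le2p$ the denominator is at most $4\psi''$. If $q\le2p$, this yields $V\ge(q-p)^2/(8\psi'')$. If $q>2p$, integration over $[p,2p]$ alone yields $V\ge(s/4)(q-3p/2)\ge s(q-p)/8$. Q.E.D.

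For numbers or vectors $a_1,\dots,a_M$, write $\langle a_i\rangle=M^{-1}\sum_i a_i$. Inner products are written with a dot. For functions $u_1,\dots,u_M$ put

$$\Phi(x)=\langle\psi(u_i(x))\rangle . \tag{5}$$

**ASSUMPTION 2.2** (a) $Q$ is compact and convex, of diameter at most 1. (b) The $u_i$ are convex with $K$-Lipschitz gradients on $E^n$, and $\|\nabla u_i\|\le\Gamma$ on $Q$. (c) $\psi(u_i)\ge-\ell$ on $Q$. (d) A point $x^0\in Q$ with $\Phi(x^0)\le5\ell$ is given.

Under this assumption we consider the problem :

(B) find $x\in Q$ with $\Phi(x)\le1$, or conclude correctly that $\Phi>0$ on $Q$.

Condition (c) implies $\omega(u_i)\le1+\ell+\psi(u_i)$. Therefore

$$\langle p(u_i(x))\rangle\le\langle\omega(u_i(x))\rangle\le1+\ell+\Phi(x)\qquad(x\in Q). \tag{6}$$

**THEOREM 2.1 ( Reduction Theorem )** Under Assumption 2.1, an $\varepsilon$-solution of (A) can be obtained from $O(\ell)$ calls and $O(\ell^3)$ problems (B). In each of them
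$$M\le m+1,\qquad K\le4\ell LD^2/\varepsilon,\qquad\Gamma\le4\ell GD/\varepsilon,$$
and a call for the functions $u_i$ costs one call for (A).

Proof. Fix a number $X$, and let the $h_i$ be the functions $f-X,g_1,\dots,g_m$. We first construct a test with two outcomes. It finds $x\in Q$ with all $h_i(x)\le\varepsilon/2$, or it proves that the system $h_i\le0$ has no solution in $Q$.

Take any $\bar x\in Q$. If some $h_i(\bar x)>GD$, the system has no solution. A function with $h_i(\bar x)<-GD$ is negative on $Q$ and is discarded. If none remains, return $\bar x$. Otherwise the $M$ remaining functions satisfy $|h_i|\le2GD$ on $Q$.

Let $\sigma$ run through the sequence
$$\sigma_0=GD,\qquad\sigma_{j+1}=\sigma_j/(1+1/\ell),$$
ending with the first term that is at most $\varepsilon/(2\ell)$. There are $O(\ell^2)$ terms, all at least $\varepsilon/(4\ell)$. For each of them put $u_i=h_i/\sigma-2$, and measure $x$ in units of $D$. Then Assumption 2.2 (a), (b) hold with $K=LD^2/\sigma$ and $\Gamma=GD/\sigma$. Condition (c) follows from (2), because $\psi(u_i)\ge1-\log(3+2GD/\sigma)$.

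For $\sigma_0$ we have $\Phi(\bar x)\le1$. Suppose that $\Phi(x)\le1$ for the current $\sigma$. By (c), $\psi(u_i(x))\le M(1+\ell)$ for every $i$, so (2) gives

$$h_i(x)/\sigma=u_i(x)+2\le\ell . \tag{7}$$

Passing to the next $\sigma$ adds $(u_i(x)+2)/\ell\le1$ to $u_i(x)$. Since $(\log p)'\le1$, we have $\psi(u+1)\le\psi(u)+(e-1)p(u)$. By (6), the new value of $\Phi(x)$ is at most $1+(e-1)(2+\ell)\le5\ell$. Thus $x$ is an admissible starting point for the next problem (B).

A solution of $h_i\le0$ would have $\Phi\le\psi(-2)<0$. Hence the second outcome of any problem (B) proves that there is no solution. If that outcome never occurs, (7) for the last $\sigma$ gives $h_i(x)\le\varepsilon/2$. This completes the test.

Now put $X^-=f(\bar x)-GD$ and $X^+=f(\bar x)+GD$, so that $X^-\le v^*\le X^+$. The test at $X^+$ returns a point. Bisect the interval, moving $X^+$ to the midpoint when the test returns a point, and moving $X^-$ there otherwise. The inequality $X^-\le v^*$ is preserved. After $O(\ell)$ tests we have $X^+-X^-\le\varepsilon/2$, and the point found for $X^+$ is an $\varepsilon$-solution. Q.E.D.

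## 3. The Accelerated Technique with a Stored Jacobian

We now solve (B) under Assumption 2.2. The algorithm keeps two points $x^k,z^k\in Q$, a matrix $B$ with rows $B_i$, and weights $\pi_i\ge1$. In the *direct version*, a row is renewed by evaluating one gradient. In the *secant version*, the matrix is corrected only when a trial step fails.

Put $P=7\ell$ and

$$\tau=\begin{cases}\min\{\tfrac14,\ (120\sqrt{KP})^{-1}\}&\text{(direct version)},\\[2pt] \min\{\tfrac14,\ (120\sqrt{KP})^{-1},\ \tfrac1{64}\Gamma^{-2/3}\}&\text{(secant version)},\end{cases} \tag{1}$$

$$T=\lceil40\ell/\tau\rceil,\qquad H=1+\lfloor\log_2T\rfloor,\qquad\kappa=(48H)^{-2}. \tag{2}$$

**Renewals.** A *block* is an interval $[a,b]=[j2^h,(j+1)2^h]\subset[0,T]$, with integers $j,h\ge0$. There are $H$ possible lengths. The *midpoint* of the block is $(x^a+x^b)/2$, and its *gaps* are

$$\gamma_i=\tfrac12\psi(u_i(x^a))+\tfrac12\psi(u_i(x^b))-\psi\Big(u_i\Big(\frac{x^a+x^b}2\Big)\Big). \tag{3}$$

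They are nonnegative because $\psi\circ u_i$ is convex. The block *marks* the index $i$ if $\gamma_i>\kappa\,\omega(u_i(x^b))$. This test uses function values only.

To *renew* $i$ at time $k$ means to set

$$\pi_i=\omega(u_i(x^k)),\qquad\bar B_i=\nabla u_i(x^k). \tag{4}$$

The direct version obtains $\bar B_i$ by one call and sets $B_i=\bar B_i$. The secant version leaves $B_i$ unchanged and never computes $\bar B_i$, which serves only in the proofs.

**Trial steps.** At time $k$ write $x=x^k$, $z=z^k$, $u_i=u_i(x)$, $p_i=p(u_i)$, $s_i=s(u_i)$ and $c_i=\psi''(u_i)$. Put
$$y=(1-\tau)x+\tau z,\qquad\xi_0=\langle p_i\nabla u_i(y)\rangle,$$
$$R(a)=\langle\psi(u_i+a_i)-\psi(u_i)-p_ia_i\rangle\qquad(a\in E^M).$$
For $z'\in Q$ put
$$d=\tau(z'-z),\qquad r_i=u_i(y)-u_i+B_i\cdot d .$$
Thus $r_i$ predicts $u_i(y+d)-u_i$. For $0\le\alpha\le1$, consider the damped linearized problem :

(C) minimize $\ \alpha\,\xi_0\cdot d+\tfrac12R(2\alpha r)+\tfrac12\|z'-z\|^2\ $ subject to $z'\in Q$.

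One call at $y$ supplies its data for all $\alpha$. At its unique solution define
$$q_i=p(u_i+2\alpha r_i),\qquad V_i=\psi(u_i)-\psi(u_i+2\alpha r_i)+2\alpha q_ir_i,$$
$$V=\langle V_i\rangle,\qquad\delta=\|z'-z\| .$$
The solution depends continuously on $\alpha$, and $V+\delta^2=0$ at $\alpha=0$. Hence we can choose $\alpha$ so that

$$V+\delta^2\le\tau,\qquad\text{with equality unless }\alpha=1 . \tag{5}$$

In particular $\|d\|\le\tau^{3/2}$.

Two more calls give the values $u_i(y+d)$ and the vector $\xi=\langle q_i\nabla u_i(y)\rangle$. Keeping $d$ and $q$ fixed, define for any matrix $B'$

$$e_i(B')=u_i(y+d)-u_i(y)-B_i'\cdot d,\qquad\zeta(B')=\xi-\xi_0-\langle(q_i-p_i)B_i'\rangle, \tag{6}$$

$$N(B')=\big[\langle c_i\,e_i(B')^2\rangle+\tau^2\|\zeta(B')\|^2\big]^{1/2}. \tag{7}$$

The function $N$ is the norm of a known affine function of $B'$. It measures the failure of two secant equations. Finally, write $\|B'\|_\pi^2=\langle\pi_i\|B_i'\|^2\rangle$.

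**ALGORITHM**

**0. Preparation Phase.** Set $k=0$, $z^0=x^0$ and $B=0$. Renew every index.

**I. Review Phase.**

(i) If $\Phi(x^k)\le1$, return $x^k$. Otherwise, if $k=T$, report that $\Phi>0$ on $Q$ and stop.

(ii) Evaluate the functions at the midpoint of each block ending at $k$. Renew every index marked by one of these blocks.

**II. Trial Phase.**

(i) Compute a trial step satisfying (5).

(ii) If $N(B)\le\sqrt\tau/8$, accept it and go to III.

(iii) Otherwise reject it. Replace $B$ by its projection, in the norm $\|\cdot\|_\pi$, onto the closed convex set
$$\mathcal C=\{B' : \|B_i'\|\le\Gamma\text{ for all }i,\ \ N(B')\le\sqrt\tau/16\},$$
and go to II(i).

**III. Advance Phase.**

(i) Set $x'=(1-\alpha\tau)x+\alpha\tau z'$. Let $z^{k+1}$ be the projection of $z'-\alpha\tau\zeta(B)$ onto $Q$.

(ii) Let $x^{k+1}$ be a point of least $\Phi$ among $x^k$, $x'$ and the midpoints of the blocks ending at $k$.

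(iii) Increase $k$ by one and go to I.

All evaluations take place in $Q$. By III(ii) and (2.6), the values $\Phi(x^k)$ are nonincreasing and

$$-\ell\le\Phi(x^k)\le5\ell,\qquad\langle p_i\rangle\le\langle\omega(u_i)\rangle\le P . \tag{8}$$

Lemma 4.2 will show that $\mathcal C$ is nonempty and that Phase II always ends.

## 4. The Rate of Convergence

We first show that a gradient changes little between renewals. We use the following inequality [15, Theorem 2.1.5], valid for a convex function $u$ with $K$-Lipschitz gradient on $E^n$ :

$$u\Big(\frac{x+x'}2\Big)\le\frac{u(x)+u(x')}2-\frac{\|\nabla u(x)-\nabla u(x')\|^2}{8K}. \tag{1}$$

**LEMMA 4.1** During Phase II at time $k$, every index $i$ satisfies

(i) $c_i\le2\pi_i$, and

(ii) $\|\nabla u_i(w)-\bar B_i\|\le\sqrt{Ks_i}$ whenever $\|w-x^k\|\le\tau$.

Proof. Consider a block $[a,b]$ that does not mark $i$. Let $u_a,u_b,u_c$ be the values of $u_i$ at $x^a$, at $x^b$ and at the midpoint. Put $\bar u=(u_a+u_b)/2$ and $\Delta=\|\nabla u_i(x^a)-\nabla u_i(x^b)\|$. Let $p,s,\omega$ be taken at $u_b$. Then
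$$\big[\tfrac12\psi(u_a)+\tfrac12\psi(u_b)-\psi(\bar u)\big]+\big[\psi(\bar u)-\psi(u_c)\big]\le\kappa\omega,$$
and both brackets are nonnegative.

The first bracket increases as $u_a$ moves away from $u_b$. By Lemma 2.1(i) and (2.4), it is at least
$$\frac{\omega}{32s^2}\min(|u_a-u_b|,\,s/2)^2 .$$
Since $\kappa\le48^{-2}$, it follows that $|u_a-u_b|\le6\sqrt\kappa\,s\le s/8$. Hence

$$|\log p(u_a)-\log p(u_b)|\le12\sqrt\kappa . \tag{2}$$

On $[\bar u-s/4,\bar u]$ we now have $\psi'\ge p/2$. By (1), the second bracket is at least $(p/2)\min(\Delta^2/(8K),\,s/4)$. It is also at most $\kappa ps$. Therefore

$$\Delta\le4\sqrt{\kappa Ks}. \tag{3}$$

Let $k_0\le k$ be the time of the last renewal of $i$. The interval $[k_0,k]$ splits into at most $2H$ consecutive blocks, at most two of each length. They end after $k_0$, so none of them marks $i$.

By (2), $\log p(u_i(\cdot))$ varies by at most $24H\sqrt\kappa=1/2$ over their endpoints. At these endpoints, $p$ and $s=\max(1,1/p)$ are therefore within a factor 2 of $p_i$ and $s_i$. In particular $c_i\le p_i\le2\pi_i$, which is (i). Summing (3) over the blocks gives
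$$\|\nabla u_i(x^k)-\bar B_i\|\le8H\sqrt{2\kappa Ks_i}\le\tfrac12\sqrt{Ks_i}.$$
Finally, $\|\nabla u_i(w)-\nabla u_i(x^k)\|\le K\tau\le\tfrac12\sqrt K$ by (3.1). Since $s_i\ge1$, this proves (ii). Q.E.D.

**LEMMA 4.2** (i) In every trial $\bar B\in\mathcal C$. In particular, the direct version never rejects a trial.

(ii) In the secant version, each rejection decreases $\|B-\bar B\|_\pi^2$ by at least $(192\tau)^{-2}$. Hence Phase II ends.

Proof. (i) The rows of $\bar B$ have norm at most $\Gamma$. The segment from $y$ to $y+d=(1-\tau)x+\tau z'$ lies within distance $\tau$ of $x$. Lemma 4.1(ii) gives

$$|e_i(\bar B)|\le\sqrt{Ks_i}\,\tau^{3/2}. \tag{4}$$

Since $c_is_i=p_i$, it follows that $\langle c_ie_i(\bar B)^2\rangle\le KP\tau^3$.

Next, $\zeta(\bar B)=\langle(q_i-p_i)(\nabla u_i(y)-\bar B_i)\rangle$. Lemma 2.1(ii), the Cauchy–Schwarz inequality and $V\le\tau\le1/4$ give
$$\|\zeta(\bar B)\|\le\sqrt K\,\big\langle\sqrt{8p_iV_i}+8V_i\big\rangle\le\sqrt K\,(\sqrt{8P\tau}+8\tau)\le7\sqrt{KP\tau}.$$
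Thus $N(\bar B)^2\le50KP\tau^3\le\tau/256$, by (3.1).

(ii) Let $B^+$ be the projection of $B$ onto $\mathcal C$, and put $Z=B-B^+$. The rows of both matrices have norm at most $\Gamma$, so $\|Z_i\|\le2\Gamma$. By the triangle inequality, Lemma 2.1(ii) and Lemma 4.1(i),
$$\begin{aligned}
\sqrt\tau/16&\le N(B)-N(B^+)\\
&\le\langle c_i(Z_i\cdot d)^2\rangle^{1/2}+\tau\big\langle(\sqrt{8c_iV_i}+8V_i)\|Z_i\|\big\rangle\\
&\le(\sqrt2+4)\,\tau^{3/2}\|Z\|_\pi+16\Gamma\tau^2 .
\end{aligned}$$
By (3.1) we have $\Gamma\tau^{3/2}\le1/512$, so the last term is at most $\sqrt\tau/32$. Hence $\|Z\|_\pi\ge1/(192\tau)$. Since $\bar B\in\mathcal C$, the projection satisfies
$$\|B^+-\bar B\|_\pi^2\le\|B-\bar B\|_\pi^2-\|Z\|_\pi^2 .$$
The matrix $\bar B$ and the weights $\pi_i$ are fixed during Phase II, so only finitely many rejections can occur in it. Q.E.D.

The next lemma explains why the two costs in (1.4) add. Its bound depends on the number of iterations only through the logarithm $H$.

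**LEMMA 4.3** Let $W$ be the sum of $\pi_i/M$ over all renewals, where $\pi_i$ is the weight assigned at the renewal. Then

(i) $W\le7\ell+12\ell H/\kappa=O(\ell H^3)$,

(ii) there are at most $MW$ renewals, and

(iii) the secant version makes at most $36\,\Gamma^{2/3}W$ rejections.

Proof. (i) The initial renewals contribute at most $7\ell$, by (3.8). Any later renewal of $i$ is caused by a block with $\pi_i<\gamma_i/\kappa$. The midpoint of a reviewed block $[a,b]$ is a candidate for $x^{b+1}$. Therefore
$$\langle\gamma_i\rangle\le\tfrac12\Phi(x^a)+\tfrac12\Phi(x^b)-\Phi(x^{b+1})\le\Phi(x^a)-\Phi(x^{b+1}).$$
For blocks of one length, the intervals $[a,b+1]$ cover each step at most twice. The total decrease of $\Phi$ is at most $6\ell$. Hence these blocks contribute at most $12\ell/\kappa$ to $W$. There are $H$ lengths.

(ii) Every assigned weight is at least 1. This is where the logarithmic tail of $\psi$ is used.

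(iii) A renewal of $i$ changes one term of $\|B-\bar B\|_\pi^2$, and the new term is at most $4\Gamma^2\pi_i/M$. The initial value and all later increases therefore total at most $4\Gamma^2W$. By Lemma 4.2(ii) and (3.1), the number of rejections is at most $4\Gamma^2W(192\tau)^2\le36\,\Gamma^{2/3}W$. Q.E.D.

It remains to show that accepted steps make progress.

**LEMMA 4.4** If (a) $x^*\in Q$ satisfies $\Phi(x^*)\le0$, and (b) $\Phi(x^k)>1$ and $k<T$, then
$$\Phi(x^{k+1})+\tfrac12\|z^{k+1}-x^*\|^2\le\Phi(x^k)+\tfrac12\|z^k-x^*\|^2-\tau/8 .$$

Proof. Consider the accepted trial. Write $e_i=e_i(B)$, $\zeta=\zeta(B)$, $\beta=\alpha\tau$ and
$$\hat\xi=\xi_0+\langle(q_i-p_i)B_i\rangle=\xi-\zeta .$$
We have $x'=(1-\alpha)x+\alpha(y+d)$ and $u_i(y+d)=u_i+r_i+e_i$. By convexity, $u_i(x')\le u_i+\alpha(r_i+e_i)$. Since $\psi$ is increasing and $R$ is convex,

$$\Phi(x')-\Phi(x)\le\alpha\langle p_i(r_i+e_i)\rangle+\tfrac12R(2\alpha r)+\tfrac12R(2\alpha e). \tag{5}$$

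We estimate the three terms in turn. The Lipschitz condition on the gradients gives
$$\langle p_i(r_i+e_i)\rangle\le\langle p_i(u_i(y)-u_i)\rangle+\xi_0\cdot d+\tfrac12KP\tau^3 .$$
The definition of $V$ gives
$$\tfrac12R(2\alpha r)=\alpha\langle(q_i-p_i)r_i\rangle-\tfrac12V .$$
For the third term, note that $|e_i|\le s_i/4$. In the direct version this follows from (4). In the secant version it follows from $|e_i|\le2\Gamma\|d\|\le1/256$. Lemma 2.1(i) and Taylor's theorem then give $\tfrac12R(2\alpha e)\le4\langle c_ie_i^2\rangle$. Substituting in (5), we obtain

$$\Phi(x')-\Phi(x)\le\alpha\langle q_i(u_i(y)-u_i)\rangle+\beta\,\hat\xi\cdot(z'-z)-\tfrac12V+4\langle c_ie_i^2\rangle+\tfrac12KP\tau^3 . \tag{6}$$

Apply the gradient inequality for $u_i$ at $y$ to the points $x$ and $x^*$, with weights $1-\tau$ and $\tau$. This gives
$$u_i(y)-u_i\le\tau(u_i(x^*)-u_i)+\tau\nabla u_i(y)\cdot(z-x^*).$$
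The gradient inequality for $\psi$ at $u_i+2\alpha r_i$ gives
$$q_i(u_i(x^*)-u_i)\le\psi(u_i(x^*))-\psi(u_i)+V_i .$$
Since $q_i>0$ and $\Phi(x^*)\le0$, these imply

$$\alpha\langle q_i(u_i(y)-u_i)\rangle\le-\beta\Phi(x)+\beta V+\beta\,\xi\cdot(z-x^*). \tag{7}$$

The gradient of the objective of (C) at its solution is $\beta\hat\xi+z'-z$. Optimality therefore yields
$$\beta\,\hat\xi\cdot(z'-x^*)\le\tfrac12\|z-x^*\|^2-\tfrac12\|z'-x^*\|^2-\tfrac12\delta^2 .$$
The definition of $z^{k+1}$ yields
$$\beta\,\zeta\cdot(z'-x^*)\le\tfrac12\|z'-x^*\|^2-\tfrac12\|z^{k+1}-x^*\|^2+\tfrac12\beta^2\|\zeta\|^2 .$$
Also $\beta\,\zeta\cdot(z-z')\le\delta^2/4+\beta^2\|\zeta\|^2$. Adding these three inequalities and using $\beta\le\tau$, we get

$$\beta\,\xi\cdot(z-x^*)+\beta\,\hat\xi\cdot(z'-z)\le\tfrac12\|z-x^*\|^2-\tfrac12\|z^{k+1}-x^*\|^2-\tfrac14\delta^2+\tfrac32\tau^2\|\zeta\|^2 . \tag{8}$$

Combine (6), (7) and (8), and use $\beta\le1/4$ and $\Phi(x^{k+1})\le\Phi(x')$. The change of $\Phi(x^k)+\frac12\|z^k-x^*\|^2$ is at most
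$$-\beta\Phi(x)-\tfrac14(V+\delta^2)+4N(B)^2+\tfrac12KP\tau^3 .$$
By (3.5), either $\beta=\tau$ or $V+\delta^2=\tau$. So the first two terms total at most $-\tau/4$. The third is at most $\tau/16$ because the trial was accepted. The fourth is at most $\tau/16$ by (3.1). Q.E.D.

**THEOREM 4.1 ( Convergence Theorem for the Penalty Problem )** Under Assumption 2.2, both versions solve (B). The number of calls is

(i) $O(\ell+\ell^{3/2}\sqrt K+\ell H^3M)$ in the direct version, and

(ii) $O(\ell+\ell^{3/2}\sqrt K+\ell H^3\Gamma^{2/3})$ in the secant version.

Proof. Suppose that the algorithm reports $\Phi>0$ on $Q$, although $\Phi(x^*)\le0$ for some $x^*\in Q$. Then $\Phi(x^k)>1$ for all $k\le T$, and Lemma 4.4 gives
$$1<\Phi(x^T)\le5\ell+\tfrac12-T\tau/8\le\tfrac12,$$
a contradiction. Hence the report is always correct.

There are at most $2T$ blocks, and each midpoint costs one call. Each trial and each advance costs $O(1)$ calls. A renewal costs one call in the direct version and none in the secant version. By Lemmas 4.2 and 4.3, the totals are $O(T+MW)$ and $O(T+\Gamma^{2/3}W)$ respectively. Now use (3.1), (3.2) and Lemma 4.3(i). Q.E.D.

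**THEOREM 4.2 ( Complexity Theorem for Convex Programming )** Under Assumption 2.1, a deterministic algorithm finds an $\varepsilon$-solution of (A) with
$$O\Big(\big[\sqrt{LD^2/\varepsilon}+\min\{m,(GD/\varepsilon)^{2/3}\}\big]\,\ell^8\Big)$$
calls, where $\ell$ is the logarithm defined in (2.1).

Proof. Use the direct version if $m\le(GD/\varepsilon)^{2/3}$, and the secant version otherwise. The bounds on $K$ and $\Gamma$ in Theorem 2.1 give $H=O(\ell)$. Since $\varepsilon<GD$, the quantity $\Lambda$ of (1.4) is at least 1. By Theorem 4.1, each problem (B) then costs $O(\ell^5\Lambda)$ calls. There are $O(\ell^3)$ such problems. Q.E.D.

## 5. The Lower Bound

Both terms of (1.4) are needed. We give the proof for our calls, and allow the algorithm to use any points of $E^n$ and any real weights.

**THEOREM 5.1 ( Optimality Theorem )** Suppose that (a) $G^2>2L\varepsilon$, (b) $n\ge2\Lambda$, and (c) $Q$ is a ball of diameter $D$. Then every deterministic algorithm that finds an $\varepsilon$-solution of all problems satisfying Assumption 2.1 makes at least $\Lambda/12-1$ calls on one of them.

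Proof. Center $Q$ at the origin and take $f=0$. Let $1\le k\le n/2$, and consider an algorithm that always makes fewer than $k$ calls. We may suppose that it makes exactly $k-1$, at points $x^1,\dots,x^{k-1}$. Denote its output by $x^k$.

For orthonormal vectors $a_1,\dots,a_k\in E^{2k}$ and orthonormal vectors $b_1,\dots,b_k\in E^n$, put
$$\theta_0=\frac D{2\sqrt k},\qquad\theta_j(x)=b_j\cdot x,\qquad F(x)=\sum_{j=1}^k(\theta_j(x)-\theta_{j-1}(x))\,a_j .$$
The map $F$ is affine, and its linear part $A$ has spectral norm at most 2. It vanishes at $\theta_0(b_1+\dots+b_k)\in Q$. We use two systems of constraints, completed by zero functions.

*First system.* If $m\ge4k$, take the $4k$ affine constraints $\pm(G/2)F_i(x)\le0$, where the $F_i$ are the coordinates of $F$.

*Second system.* Take the constraint $\chi(\|F(x)\|)\le0$. Here $\chi(\rho)=L\rho^2/8$ for $\rho\le2G/L$, and $\chi$ is continued by its tangent line. The function $\chi(\|\cdot\|)$ is convex, and its gradient is $(L/4)$-Lipschitz with norm at most $G/2$.

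Both systems satisfy Assumption 2.1. In both, the values at $x^j$ are determined by $F(x^j)$. The requested gradient is $A^Tw^j$, where $w^j\in E^{2k}$ is determined by $F(x^j)$ and the weights named by the algorithm.

We choose the vectors during the run. When $x^j$ is named, choose $b_j$ orthogonal to $b_1,\dots,b_{j-1},x^1,\dots,x^j$. Choose $a_j$ orthogonal to $a_1,\dots,a_{j-1},w^1,\dots,w^{j-1}$. The dimensions permit this.

Then $\theta_i(x^j)=0$ for $i\ge j$, and $a_i\cdot w^j=0$ for $i>j$. Hence $F(x^j)$ and $A^Tw^j$ involve only vectors of index at most $j$. All answers therefore agree with the final problem.

At the output we have $\theta_k=0$, so the $k$ coefficients of $F(x^k)$ sum to $-\theta_0$. Consequently
$$\|F(x^k)\|\ge\theta_0/\sqrt k=D/(2k).$$
In the first system, some constraint is violated by at least
$$\frac G2\cdot\frac{D}{2k\sqrt{2k}}\ge\frac{GD}{6k^{3/2}} .$$
In the second, the violation is at least $\min\{LD^2/(32k^2),\ G^2/(2L)\}$.

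For each system take the largest admissible $k$ for which this bound exceeds $\varepsilon$. Conditions (a) and (b) show that the worst-case number of calls is at least each of
$$\min\{m/4,\ (GD/(6\varepsilon))^{2/3}\}-1\qquad\text{and}\qquad\sqrt{LD^2/(32\varepsilon)}-1 .$$
(If no such $k$ exists, the corresponding bound is trivial.) The mean of these two numbers is at least $\Lambda/12-1$. Q.E.D.

## 6. The Generalization

Let $A^*$ be the set of optimal solutions of (A).

**ASSUMPTION 6.1** For a known $\mu>0$ and all $x\in Q$,

$$\max\{f(x)-v^*,\ g_1(x),\dots,g_m(x)\}\ge\frac\mu2\,\mathrm{dist}(x,A^*)^2 . \tag{1}$$

This holds if all the functions are $\mu$-strongly convex, because the left side is then $\mu$-strongly convex with minimum zero on $Q$.

It also holds, with $\mu=\mu_0/(1+\sum_i\lambda_i^*)$, if only $f$ is $\mu_0$-strongly convex and a Lagrange multiplier $\lambda^*$ exists. Indeed, $f(x)-v^*+\sum_i\lambda_i^*g_i(x)$ is then at least $(\mu_0/2)\,\mathrm{dist}(x,A^*)^2$, and at most $1+\sum_i\lambda_i^*$ times the left side of (1).

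**THEOREM 6.1 ( Complexity Theorem under Quadratic Growth )** Under Assumptions 2.1 and 6.1, an $\varepsilon$-solution can be found with
$$O\Big(\big[1+\sqrt{L/\mu}+\min\{m,\ (G^2/(\mu\varepsilon))^{1/3}\}\big]\,\bar\ell^{\,9}\Big)$$
calls, where $\bar\ell=\log(2+m+L/\mu+G^2/(\mu\varepsilon)+\mu D^2/\varepsilon)$.

Proof. Put $\rho_j=2^{-j}D$ and $\varepsilon_j=\max(\varepsilon,\mu\rho_j^2/8)$. Start with any $x_0\in Q$, and suppose that $\mathrm{dist}(x_j,A^*)\le\rho_j$. Intersect $Q$ with the ball of radius $\rho_j$ about $x_j$. This preserves $v^*$. Apply Theorem 4.2 on the intersection with accuracy $\varepsilon_j$, and call the result $x_{j+1}$.

If $\varepsilon_j=\varepsilon$, stop. Otherwise (1) gives $\mathrm{dist}(x_{j+1},A^*)\le\rho_j/2$, and we continue. There are $O(\bar\ell)$ runs, and in each of them
$$\frac{L(2\rho_j)^2}{\varepsilon_j}\le\frac{32L}\mu,\qquad\frac{2G\rho_j}{\varepsilon_j}\le\Big(\frac{32G^2}{\mu\varepsilon}\Big)^{1/2}.$$
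The bound follows from Theorem 4.2. Q.E.D.

Finally we return to the sum of squared violations that appears in (1.1).

**THEOREM 6.2 ( Least-Squares Form )** Let Assumption 2.1 hold. Suppose that $\nabla g_i$ is $L_i$-Lipschitz on $E^n$ and has norm at most $G_i$ on $Q$, with known positive constants satisfying $\sum_iL_i^2\le L^2$ and $\sum_iG_i^2\le G^2$. Then the number of calls in Theorem 4.2 suffices to find $x\in Q$ with
$$f(x)\le v^*+\varepsilon,\qquad\sum_{i=1}^m[\max(0,g_i(x))]^2\le2\varepsilon^2 .$$

Proof. Put $\eta_i=\max(L_i/L,\,G_i/G)$, so that $\sum_i\eta_i^2\le2$. The constraints $g_i/\eta_i\le0$ define the same feasible set and satisfy Assumption 2.1. An $\varepsilon$-solution for them has $g_i(x)\le\eta_i\varepsilon$ for every $i$. Q.E.D.

## 7. Conclusions

For smooth convex programs, the accelerated rate of Jacobian-based methods does not require a new Jacobian at each step. In the direct version, the gradient of an individual constraint is evaluated only a polylogarithmic number of times on average. All other derivative information comes from two weighted sums per step. When $m$ is large, the secant version avoids even a single full Jacobian. Under the conditions of Theorem 5.1, the two versions determine the deterministic complexity up to logarithmic factors.

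The results concern the number of calls. The algorithm stores a matrix and solves explicit convex subproblems between calls. We have not bounded that work or made numerical experiments, and we have not tried to minimize the constants or the power of the logarithm. Convexity is used throughout, so nonlinear equality constraints are not covered. Whether randomization can improve (1.4) is left open.

## REFERENCES

[1] Baur, W. and Strassen, V., "The complexity of partial derivatives", Theoret. Comput. Sci., Vol. 22 (1983), pp. 317-330.

[2] Ben-Tal, A. and Zibulevsky, M., "Penalty/barrier multiplier methods for convex programming problems", SIAM J. Optim., Vol. 7 (1997), pp. 347-366.

[3] Broyden, C.G., "A class of methods for solving nonlinear simultaneous equations", Math. Comp., Vol. 19 (1965), pp. 577-593.

[4] Deng, Q., Lan, G. and Lin, Z., "Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization", arXiv:2412.06319.

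[5] Fiacco, A.V. and McCormick, G.P., "Nonlinear Programming: Sequential Unconstrained Minimization Techniques", Wiley (1968).

[6] Karmarkar, I., O'Carroll, L. and Sidford, A., "Solving zero-sum games with fewer matrix-vector products", Proc. FOCS (2025).

[7] -----, "Solving matrix games with near-optimal matvec complexity", preprint (2026).

[8] Kornowski, G. and Shamir, O., "The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria", Proc. COLT (2025).

[9] Kowalik, J., Osborne, M.R. and Ryan, D.M., "A new method for constrained optimization problems", Oper. Res., Vol. 17 (1969), pp. 973-983.

[10] Lee, Y.T. and Vempala, S., "Tutorial on the robust interior point method", arXiv:2108.04734.

[11] Marquardt, D.W., "An algorithm for least-squares estimation of nonlinear parameters", SIAM J. Appl. Math., Vol. 11 (1963), pp. 431-441.

[12] Morrison, D.D., "Optimization by least squares", SIAM J. Numer. Anal., Vol. 5 (1968), pp. 83-88.

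[13] Nemirovsky, A.S., "Information-based complexity of linear operator equations", J. Complexity, Vol. 8 (1992), pp. 153-175.

[14] Nesterov, Yu., "Smooth minimization of non-smooth functions", Math. Program., Vol. 103 (2005), pp. 127-152.

[15] -----, "Lectures on Convex Optimization", 2nd ed., Springer (2018).

[16] Okamoto, Y. and Ong, S.-H., "The successive unconstrained least-squares estimation technique (SULSET)", The University of Tokyo.

[17] Ouyang, Y. and Xu, Y., "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems", Math. Program., Vol. 185 (2021), pp. 1-35.

[18] Tseng, P., "A modified forward-backward splitting method for maximal monotone mappings", SIAM J. Control Optim., Vol. 38 (2000), pp. 431-446.

[19] Xu, Y., "First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems", arXiv:2010.02282.

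[20] Zhang, Z. and Lan, G., "Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization", arXiv:2210.05807.
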